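# Compressed Sensing With Ranked Prior Information: Sharp Limits for Gaussian Measurements and a Universal Decoder

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study exact support recovery from $M$ i.i.d. Gaussian projections in Gaussian noise. The non-zero entries are unknown and have magnitude at least $\mu$, and the coordinates are ordered by prior likelihood. To each support $I$ we attach an explicit number $M^*(I)$. As $M$ and $M\mu^2/\sigma^2$ grow, a single exhaustive-search decoder recovers every support with $M^*(I)\le(1-\epsilon)M$ with high probability. It uses the order, $\mu$ and the noise level $\sigma$, but neither the prior nor the sparsity. A matching strong converse holds for every prior consistent with the order, independent or not, provided that the number of out-of-order pairs in the support diverges and the non-zero values may range over $[\mu,(1+\eta)\mu]$ for some fixed $\eta>0$. Under this amplitude condition, the results close the gap between the necessary and sufficient conditions of Scarlett, Evans and Dey, including the leading constant, at every signal-to-noise ratio.**

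***Index Terms*—Compressed sensing, information-theoretic bounds, prior information, strong converse, support recovery, universal decoding.**

## I. Introduction

In support recovery, one observes

$$\mathbf y=\mathbf A\mathbf x+\mathbf n\tag{1}$$

for a known matrix $\mathbf A\in\mathbb R^{M\times N}$, and must identify the non-zero positions of $\mathbf x$. Often some positions are known in advance to be more likely than others, and one would like to know how many measurements this knowledge saves.

Scarlett, Evans and Dey [1] studied this question for independent entries divided into $G=O(1)$ groups of equal support probability. Let $\overline K$ be the mean support size, $N\overline H$ the entropy of the support, and $\sigma^2$ the noise variance. Let the non-zero magnitudes lie in $[\mu,\mu_{\max}]$. Under regularity conditions that include $N\overline H\mu^4/\log N\to\infty$, their results place the required number of measurements between

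$$\max\left\{\frac{\overline K}{G},\ \frac{2N\overline H}{\log(1+\overline K\mu_{\max}^2/\sigma^2)}\right\}\qquad\text{and}\qquad \overline K+4N\overline H.\tag{2}$$

These bounds can differ by an unbounded factor. We determine the answer up to a factor $1+o(1)$ whenever $\mu_{\max}/\mu$ is bounded away from one, and we do so for a much larger class of priors.

### A. Notation

Logarithms are natural, $\log_+t=\max\{\log t,0\}$, and $[t]=\{1,\dots,t\}$. The $j$-th column of $\mathbf A$ is $\mathbf a_j$, and a set in a subscript selects columns or entries. The pseudoinverse is $(\cdot)^+$. The projections onto the span of $\mathbf A_J$ and its orthogonal complement are $\Pi_J$ and $\Pi_J^\perp$, and $\mathrm{RSS}(J)=\|\Pi_J^\perp\mathbf y\|^2$. Limits are as $N\to\infty$, and any parameter not declared fixed may depend on $N$. We write $O_P$ and $o_P$ for orders in probability.

### B. Problem Statement

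The entries of $\mathbf A$ are independent $\mathrm N(0,1)$, and those of $\mathbf n$ are independent $\mathrm N(0,\sigma^2)$. The support $\mathcal I\subseteq[N]$ is drawn from a prior $\pi$, independently of both. We set $x_i=g_i$ for $i\in\mathcal I$ and $x_i=0$ otherwise, where the gains $g_i$ are unknown. Put $\gamma=\mu^2/\sigma^2$.

A decoder maps $(\mathbf A,\mathbf y)$ to a set $\widehat{\mathcal I}$. The optimal error probability is

$$p_e^*=\inf_{\text{decoders}}\ \sup_{\mathbf g:\ \mu\le|g_i|\le\mu_{\max}}\Pr(\widehat{\mathcal I}\ne\mathcal I),\tag{3}$$

where the decoder may depend on $\pi,\mu,\mu_{\max}$ and $\sigma$. We allow $\mu_{\max}=\infty$.

### C. Contributions and Previous Work

*1) Contributions:*

- We give a decoder that succeeds just above an explicit threshold $M^*(I)$ whenever $M\to\infty$ and $M\gamma\to\infty$. Its only prior information is an ordering of the coordinates (Theorem 1).
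- We show that every decoder fails just below $M^*(I)$, for any non-degenerate prior consistent with that ordering. This holds even if the decoder knows the prior and the sparsity, and the gains are confined to $[\mu,(1+\eta)\mu]$ for a fixed $\eta>0$ (Theorem 2). To first order, the ordering is therefore as useful as the whole prior.
- Under the same conditions, we determine the limiting error probability, which may lie strictly between zero and one (Corollary 1). For the model of [1] we obtain a sharp threshold in closed form (Corollary 2). Both sides of (2) can miss it by unbounded factors.

*2) Previous Work on Information-Theoretic Limits:* Scaling laws without prior information were developed in [2]–[5]; see [6] for an overview and an efficient decoder. Exact constants are known in several regimes. They were found for fixed sparsity in [7], for discrete amplitudes under further scalings in [8], and for rare, weak signals in [9], [10]. Approximate recovery is treated in [11], with a sharp threshold for binary signals in [12]. These works treat all coordinates symmetrically.

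*3) Previous Work on Exploiting Prior Information:* The closest work is [1]. Weighted $\ell_1$ minimization under non-uniform priors is analyzed in [13], [14]; those results concern particular decoders. Orderings by importance are used for prediction in [15]. In [16], coordinates are ranked by power rather than by probability.

*4) Origins of the Techniques:* Our first decoding stage modifies the joint typicality decoder of [1], [2], with rank-based weights in the spirit of universal integer codes [17]. The second follows the estimate-then-threshold scheme of [6]. It replaces sample splitting by a rotation of the kind used in [18], and its increasing thresholds resemble alpha-spending in sequential testing [19].

The multiple-access form of the term $m_1$ below goes back to [7], [8], and its converse builds on the change of measure in [8], [20]. The sum of square roots in $m_2$ is familiar from the Gaussian sequence model [21].

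### D. Paper Organization

Section II states and discusses the results, and Section III proves the two theorems. Section IV concludes. The Appendix evaluates the threshold in the model of [1].

## II. Information-Theoretic Results

### A. Ranked Priors

**Definition 1 (Ranked Prior):** An *inversion* of $I\subseteq[N]$ is a pair $(i,j)$ with $i\in I$, $j\notin I$ and $j<i$. A prior $\pi$ is *ranked* if $\pi((I\setminus\{i\})\cup\{j\})\ge\pi(I)$ for every $I$ and each of its inversions.

**Definition 2 (Threshold):** Let $K=|I|$, and list $I$ in decreasing order as $i_1>\dots>i_K$. Let $b_k=i_k-(K-k+1)$ be the number of non-members of $I$ below $i_k$. Define

$$\rho(I)=\max_{k:\,b_k\ge1}\Big(\sqrt{2\log k}+\sqrt{2\log b_k}\Big),$$

$$m_1(I)=\max_{1\le\ell\le K}\frac{2\sum_{k=1}^{\ell}\log_+(i_k/K)}{\log(1+\ell\gamma)},\qquad m_2(I)=\frac{\rho(I)^2}{\gamma},$$

$$M^*(I)=K+\max\{m_1(I),m_2(I)\}.\tag{4}$$

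Empty maxima are zero, and $i_1=b_1=0$ if $I=\emptyset$.

The term $K$ pays for the unknown gains. The term $m_1$ pays for locating the $\ell$ least expected entries, and $m_2$ pays for excluding all exchanges along a single inversion.

**Proposition 1:**

(i) A product prior with support probabilities $p_1\ge\dots\ge p_N$ is ranked. The class of ranked priors is closed under mixtures and under conditioning on $|\mathcal I|$.

(ii) If $I$ has an inversion, its number of inversions lies between $e^{\rho(I)^2/8}$ and $e^{\rho(I)^2}$.

(iii) For the product prior in (i), if $V=\sum_ip_i(1-p_i)\to\infty$, then $\rho(\mathcal I)\to\infty$ in probability.

*Proof:* Part (i) follows from $p_j(1-p_i)\ge p_i(1-p_j)$ for $j<i$, and from the definition. For (ii), there are $\sum_kb_k\ge\max_kkb_k$ inversions, which gives the lower bound. The sum has at most $e^{\rho^2/2}$ non-zero terms, each at most $e^{\rho^2/2}$.

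For (iii), split $[N]$ into two intervals that each contribute at least $V/2-1/4$ to $V$. By Chebyshev's inequality, with probability tending to one the first contains at least $V/4$ non-members and the second at least $V/4$ members. Now apply (ii). ∎

### B. Statement of Main Results

**Theorem 1 (Sufficient Conditions):** Fix $\epsilon\in(0,1)$, and suppose that $M\to\infty$ and $M\gamma\to\infty$. There is a decoder, depending only on $\epsilon,\mu,\sigma$ and the order of the coordinates, with the following property. Its error probability tends to zero uniformly over all $\mathbf x$ whose non-zero entries have magnitude at least $\mu$ and whose support satisfies

$$M^*(I)\le(1-\epsilon)M.$$

*Proof:* See Section III-A. ∎

**Theorem 2 (Necessary Conditions):** Fix $\epsilon\in(0,1)$ and $\eta>0$. Suppose that $M\to\infty$, and let $\kappa\to\infty$ arbitrarily slowly. There is a density $\nu$ on $[\mu,(1+\eta)\mu]$ for which the following holds when the gains are i.i.d. from $\nu$. For every ranked prior $\pi$ and every decoder, even one that knows $\pi,\nu,\sigma$ and $|\mathcal I|$,

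$$\Pr\Big(\widehat{\mathcal I}=\mathcal I,\ \ \rho(\mathcal I)\ge\kappa,\ \ M^*(\mathcal I)\ge(1+\epsilon)M\Big)\to0.\tag{5}$$

*Proof:* See Section III-B. ∎

**Corollary 1:** Let $\pi$ be ranked, with $\rho(\mathcal I)\to\infty$ in probability. Suppose that $M\to\infty$ and $\mu_{\max}\ge(1+\eta)\mu$ for a fixed $\eta>0$. For every fixed $\epsilon\in(0,1)$,

$$\Pr\big(M^*(\mathcal I)\ge(1+\epsilon)M\big)-o(1)\ \le\ p_e^*\ \le\ \Pr\big(M^*(\mathcal I)>(1-\epsilon)M\big)+o(1).$$

*Proof:* Choose $\kappa\to\infty$ with $\Pr(\rho(\mathcal I)\ge\kappa)\to1$. The lower bound follows from Theorem 2, since the supremum in (3) is at least the average under $\nu$. Along subsequences with $M\gamma\to\infty$, the upper bound follows from Theorem 1. Along those with $M\gamma$ bounded, the right side tends to one because $M^*\ge\rho^2/\gamma$. ∎

Now consider the model of [1]. Group $n$ consists of $N_n$ consecutive coordinates, independently non-zero with probability $p'_n$, where $p'_1\ge\dots\ge p'_G$. Define $K_n=N_np'_n$ and

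$$U_n=\sum_{s\ge n}K_s,\qquad Z_n=\sum_{s\le n}(N_s-K_s),\qquad w_n=\log_+\frac{N_1+\dots+N_n}{\overline K}.$$

**Corollary 2:** Suppose that $G=O(1)$, that $\min_n\min\{K_n,N_n-K_n\}\to\infty$, and that $\mu_{\max}\ge(1+\eta)\mu$ for a fixed $\eta>0$. For any sequence $\gamma>0$, put

$$\overline M=\overline K+\max_{n\le G}\ \max\left\{\frac{2\sum_{s\ge n}K_sw_s}{\log(1+\gamma U_n)},\ \frac{2\big(\sqrt{\log U_n}+\sqrt{\log Z_n}\big)^2}{\gamma}\right\}.\tag{6}$$

For every fixed $\epsilon\in(0,1)$, we have $p_e^*\to0$ if $M\ge(1+\epsilon)\overline M$, and $p_e^*\to1$ if $M\le(1-\epsilon)\overline M$.

*Proof:* See the Appendix. ∎

### C. Discussion

The Appendix also compares (6) with (2). For fixed $\sigma$, the hypothesis $N\overline H\mu^4/\log N\to\infty$ of [1] implies

$$\overline M=\overline K+o(N\overline H).\tag{7}$$

Thus the constant 4 in (2) can be replaced by any positive number. With or without that hypothesis,

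$$\overline M\ge(1-o(1))\left(\overline K+\frac{2N\overline H}{\log(1+\overline K\gamma)}\right).\tag{8}$$

This turns the maximum in (2) into a sum and removes the factor $1/G$.

*1) Discussion of Assumptions:*

- Some non-degeneracy condition is needed in Theorem 2. The prior concentrated on $[K]$ is ranked and requires no measurements. For product priors, $V\to\infty$ suffices. If $V$ is bounded, guessing the most likely support succeeds with probability at least $e^{-4V}$, so no strong converse is possible.
- The proof that the term $K$ is necessary uses $\eta>0$. We make no claim of optimality when the gains are known exactly.
- The decoder uses exhaustive search, as does the one behind (2).
- Theorem 1 applies to whichever order is supplied. Errors in the support probabilities cost nothing if they preserve the order.

*2) Discussion of Linear Regime:* If the group proportions and the probabilities $p'_n\in(0,1)$ are fixed, then $w_n=O(1)$ and

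$$\overline M\sim\overline K+\frac{8\log N}{\gamma}.$$

For a given $\overline K$, prior information therefore gives no first-order gain in this regime, although it lowers the sufficient condition in (2).

*3) Discussion of Sublinear Regime:* Consider the two-group example of [1, Sec. II-C], with $\gamma=1$ and $\overline K=N_1\sim\log N$. Let the first group have $q$ zeros on average and the second $q$ non-zeros, where $q=\log\log N$. Then

$$\overline M\sim\frac{2q\log N}{\log q}.$$

The two bounds in (2) are asymptotic to $2\log N$ and $4q\log N$, so neither has the correct order.

*4) Poisson Groups:* Groups with a bounded mean number of non-zeros are excluded in [1], and they can destroy the sharp threshold. Take $\gamma=1$. Give probability $1/2$ to the first $N_1$ coordinates, where $N_1\to\infty$ and $N_1=o(\log N)$, and probability $1/N$ to the rest.

Then $M^*(\mathcal I)/\log N$ converges in law to $Y=2X/\log(1+X)$, where $X$ is Poisson with mean one and $Y=0$ when $X=0$. If $M\sim\alpha\log N$ and $\alpha>0$ is not an atom of $Y$, Corollary 1 gives $p_e^*\to\Pr(Y>\alpha)$.

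## III. Proofs of Information-Theoretic Results

Rescale so that $\sigma=1$ and $\gamma=\mu^2$. Put $L=\log(1+M\gamma)$. Concavity gives

$$\ell L\le M\log(1+\ell\gamma),\qquad 0\le\ell\le M.\tag{9}$$

When $M\gamma\to\infty$, a term $O(\ell)$ is therefore negligible against $M\log(1+\ell\gamma)$. We also use the following standard facts.

**(F1)** For $t>0$, the Chernoff bounds [22] give

$$\Pr(\chi_d^2\le de^{-t})\le e^{-\frac d2(t-1+e^{-t})},\quad \Pr(\chi_d^2\le d-t)\le e^{-\frac{t^2}{4d}},\quad \Pr(\chi_d^2\ge d+t)\le e^{-\frac{t^2}{4d+4t}}.$$

**(F2)** Let $\mathbf B$ be an $M\times k$ standard Gaussian matrix, and $\mathbf z$ an independent standard Gaussian vector. If $|M-k|\ge2$, then $E\|\mathbf B^+\|_F^2=\min\{M,k\}/(|M-k|-1)$. If $k\le M$, then $\|\mathbf B^+\mathbf z\|^2$ is distributed as a ratio $\chi_k^2/\chi_{M-k+1}^2$ of independent variables [23]. In that case the least singular value of $\mathbf B$ is at least $\sqrt M-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ [24].

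**(F3)** Let $\mathbf g$ have bounded i.i.d. entries with Fisher information $\mathsf J$, and let $\mathbf z$ be independent $\mathrm N(0,\Sigma)$. The differential entropy satisfies $\frac{d}{dt}\mathsf h(\mathbf g+\sqrt t\,\mathbf z)\le\frac12\mathsf J\operatorname{tr}\Sigma$ for $t>0$. This is de Bruijn's identity combined with the decrease of Fisher information under convolution [25].

### A. Proof of Theorem 1

Put $\theta=\epsilon/20$. The supports under consideration satisfy

$$M-K\ge\max\{m_1,m_2\}+20\theta M.\tag{10}$$

All estimates below are uniform in $\mathbf x$, and hold once $M$ and $M\gamma$ are large.

*1) A Coarse Estimate:* Let $\lambda(F)=\sum_{j\in F}\log_+(j/M)$. Call $J$ *admissible* if $|J|\le(1-10\theta)M$ and

$$\lambda(F)\le\tfrac12(M-|J|-10\theta M)\log(1+|F|\gamma)\quad\text{for all }F\subseteq J.\tag{11}$$

By (10) and the definition of $m_1$, the set $I$ and all its subsets are admissible. This remains true with $M-1$ in place of $M$.

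Given $\delta>0$, say that $J$ *fits* if $\mathrm{RSS}(J)\le(1+\delta)^\theta(M-|J|)$. Let $\widehat J$ be a smallest admissible set that fits, or $\emptyset$ if none exists. Let $\widehat{\mathbf x}$ be the least squares estimate supported on $\widehat J$.

**Lemma 1:** Fix $0<\delta\le\theta^2/16$. Let $\mathbf x$ have an admissible support $I$ of size $K$, and non-zero magnitudes at least $\mu$. For some $c=c(\theta,\delta)>0$, with probability at least $1-e^{-cM}$,

$$|\widehat J|\le K,\qquad \|\mathbf x_{I\setminus\widehat J}\|^2<\delta,\qquad 1+\|\widehat{\mathbf x}-\mathbf x\|^2\le\frac{M}{M-K-2\theta M}.$$

The same holds if the search is confined to subsets of a fixed set containing $I$.

*Proof:* Since $\mathrm{RSS}(I)$ is $\chi^2_{M-K}$, the set $I$ fits except with probability $e^{-\Omega(M)}$. We therefore need only consider admissible candidates $J=R\cup F$ with

$$R=I\setminus T,\qquad T\subseteq I,\qquad F\cap I=\emptyset,\qquad f=|F|\le\ell=|T|.$$

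Write $k=|J|$, $\beta=\|\mathbf x_T\|^2\ge\ell\gamma$ and $\Lambda_T=\log(1+\max\{\beta,\delta\})$. By (9), $f\le\ell\le M\Lambda_T/L$.

We first count the candidates with given $T$ and $f$. Since $\sum_j\min\{1,(M/j)^{1+\theta}\}\le2M/\theta$,

$$\sum_{|F|=f}e^{-(1+\theta)\lambda(F)}\le\frac{(2M/\theta)^f}{f!}\le\exp\Big(f\sqrt L+\frac{2M}{\theta}e^{-\sqrt L}\Big)=e^{o(M)\Lambda_T}.$$

By (11), each candidate has $\lambda(F)\le\frac12(M-k-10\theta M)\Lambda_T$. Their number is thus at most

$$\exp\big\{\tfrac12(M-k-8\theta M)\Lambda_T\big\}.\tag{12}$$

Suppose that $\beta\ge\delta$, and put $d=M-|R|\ge10\theta M$. The variable $\mathrm{RSS}(R)$ is distributed as $(1+\beta)\chi_d^2$. The function $(t-1+e^{-t})/t$ is increasing, so (F1) gives

$$\mathrm{RSS}(R)\ge d(1+\beta)^{1-\theta}$$

except with probability $e^{-\Omega(M)\Lambda_T}$. On this event, $J$ can fit only if

$$X=\frac{\mathrm{RSS}(J)}{\mathrm{RSS}(R)}\le e^{-(1-2\theta)\Lambda_T}.\tag{13}$$

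The columns $\mathbf A_F$ are independent of $(\mathbf A_R,\mathbf y)$. Hence $X$ has the $\mathrm{Beta}(\alpha,f/2)$ law with $\alpha=(M-k)/2$, where $X=1$ if $f=0$. Take $s=\alpha-\theta M/2>0$, and let $\psi$ be the digamma function, which is increasing. Then

$$\log E[X^{-s}]=\log\frac{\Gamma(\alpha-s)\Gamma(\alpha+f/2)}{\Gamma(\alpha)\Gamma(\alpha-s+f/2)}\le\frac f2\big(\psi(M/2)-\psi(\theta M/2)\big)=O(f).$$

By Markov's inequality, (13) has probability at most $\exp\{-\frac12(M-k-4\theta M)\Lambda_T\}$.

Multiply by (12) and sum over $f$. The probability that some candidate with this $T$ fits is at most $e^{-c_1M\Lambda_T}$, for a constant $c_1(\theta,\delta)>0$. Since $M\Lambda_T\ge\max\{M\log(1+\delta),\ell L\}$,

$$\sum_{T\subseteq I}e^{-c_1M\Lambda_T}\le(1+\delta)^{-c_1M/2}\big(1+e^{-c_1L/2}\big)^K=e^{-\Omega(M)}.$$

This proves the first two claims.

If $\beta<\delta$, then $\ell<\delta/\gamma=o(M)$, so there are $e^{o(M)}$ choices of $T$. By (12), there are at most $e^{\delta M}$ such candidates in total. For each one, $\mathbf A_T\mathbf x_T+\mathbf n$ is independent of $\mathbf A_J$. By (F2), its least squares estimate $\widetilde{\mathbf x}$ satisfies

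$$1+\|\widetilde{\mathbf x}-\mathbf x\|^2\overset d=(1+\beta)\Big(1+\frac{\chi_k^2}{\chi_{M-k+1}^2}\Big).$$

Except with probability $2e^{-\theta^2M/8}$, the numerator is at most $k+\theta M$ and the denominator at least $M-k-\theta M$. The right side is then at most

$$\frac{(1+\delta)M}{M-K-\theta M}\le\frac{M}{M-K-2\theta M}.$$

A union bound finishes the proof. Confining the search only removes candidates. ∎

*2) Coordinatewise Estimates:* For each $j$, project $\mathbf y$ and the other columns onto $\mathbf a_j^\perp$, using an orthonormal basis determined by $\mathbf a_j$. This gives an instance of (1) with $M-1$ rows. Its signal $\mathbf x^{(j)}$ is $\mathbf x$ with entry $j$ set to zero. Apply the coarse estimator with $\delta=\theta^2/16$ and with $j$ excluded, obtaining $\widehat{\mathbf x}^{(j)}$. Define

$$z_j=\frac{\mathbf a_j^T(\mathbf y-\mathbf A\widehat{\mathbf x}^{(j)})}{\|\mathbf a_j\|^2}.$$

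Given $\mathbf a_j$, the components of the noise and of the other columns along $\mathbf a_j$ are independent of the projected data. Conditionally on $\mathbf a_j$ and those data, $z_j-x_j$ is therefore centered Gaussian with variance

$$\big(1+\|\widehat{\mathbf x}^{(j)}-\mathbf x^{(j)}\|^2\big)/\|\mathbf a_j\|^2.$$

Apply Lemma 1, and use (F1) to obtain $\|\mathbf a_j\|^2\ge(1-\theta)M$. This variance is then at most $1/m_0$, where $m_0=M-K-4\theta M$, except with probability $e^{-c_0M}$. Here $c_0>0$ depends only on $\theta$.

Let $\gamma_0=\min\{c_0,\theta^2/16\}$. If $\gamma\ge\gamma_0$, the decoder simply outputs $\widehat J$, computed from the full data with $\delta=\gamma_0$. Lemma 1 gives $I\subseteq\widehat J$ and $|\widehat J|\le K$, so $\widehat J=I$. Assume from now on that $\gamma<\gamma_0$.

Put $\Delta=\theta\sqrt{M\gamma}\to\infty$ and $j_1=\min\{N,\lfloor M+e^{M\gamma/2}\rfloor\}$. Since $i_1=K+b_1$ and $b_1\le e^{\rho^2/2}\le e^{M\gamma/2}$, we have $I\subseteq[j_1]$. Define $k(j)=k$ if $j=i_k$, or if $j$ is the $k$-th smallest non-member of $I$. The event

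$$\sqrt{m_0}\,|z_j-x_j|\le\sqrt{2\log k(j)}+\Delta\quad\text{for all }j\le j_1\tag{14}$$

fails with probability at most

$$j_1e^{-c_0M}+4\sum_{k\ge1}e^{-(\sqrt{2\log k}+\Delta)^2/2}\le o(1)+4e^{-\Delta^2/2}(1+\Delta^{-2})\to0.$$

*3) Estimating the Support Size:* The support may begin with a run of consecutive indices that is too long to test one index at a time. To skip such a run, we need an accurate estimate of $K$. Put $\tau=\theta M\gamma$. Let $\widehat t$ be the least integer $t\ge0$ such that

$$\mathrm{RSS}([t])-\mathrm{RSS}([t'])\le\tau(t'-t)\quad\text{for all }t<t'\le\min\{M,N\}.$$

**Lemma 2:** If (10) holds and $i_1\le M$, then $|\widehat t-K|\le b_1$ with probability tending to one.

*Proof:* We have $\sum_{s\ge1}\Pr(\chi_s^2>\tau s)\le\sum_{s\ge1}(\sqrt2e^{-\tau/4})^s\to0$. Also, $\|\Pi_{[t]}^\perp\mathbf A\mathbf x\|^2$ is distributed as $\|\mathbf x_{I\setminus[t]}\|^2\chi_{M-t}^2$, and $M-t\ge20\theta M$ for $t<K$. Hence, with probability tending to one,

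$$\|(\Pi_{[t]}-\Pi_{[i_1]})\mathbf n\|^2\le\tau|t-i_1|\quad\text{for all }t\le\min\{M,N\},$$

$$\|\Pi_{[t]}^\perp\mathbf A\mathbf x\|^2\ge8\tau(K-t)\quad\text{for all }t<K.$$

The first event gives $\widehat t\le i_1=K+b_1$. If $\widehat t<K$, the triangle inequality gives

$$\sqrt{\tau(i_1-\widehat t)}\ge\|(\Pi_{[i_1]}-\Pi_{[\widehat t]})\mathbf y\|\ge\sqrt{8\tau(K-\widehat t)}-\sqrt{\tau(i_1-\widehat t)}.$$

Thus $i_1-\widehat t\ge2(K-\widehat t)$, which is $K-\widehat t\le b_1$. ∎

*4) Sequential Thresholding:* Compute $\widehat J$ from the full data with $\delta=\theta^2/16$, and set

$$m=M-|\widehat J|-5\theta M,\qquad u=\exp\big\{\tfrac12(\sqrt{m\gamma}-4\Delta)^2\big\}.$$

Let $j_0=0$ if $u\ge M$, and $j_0=\max\{0,\lceil\widehat t-u/2\rceil\}$ otherwise. The decoder accepts all $j\le j_0$, then examines $j=j_0+1,\dots,j_1$ in order. It accepts such a $j$ exactly when

$$\sqrt m\,|z_j|>\sqrt{2\log(\widehat b+1)}+\Delta,\tag{15}$$

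where $\widehat b$ is the number of indices rejected so far. All later indices are rejected.

Work on (14) and on the events of Lemma 1 and, if $i_1\le M$, Lemma 2. Since $0\le K-|\widehat J|\le\delta/\gamma=o(M)$, we have $m_2+15\theta M\le m\le m_0$. Therefore

$$\sqrt{m\gamma}\ge\rho+7\Delta,\qquad b_1\le e^{\rho^2/2}\le e^{-4\Delta^2}u.\tag{16}$$

We claim that $[j_0]\subseteq I$ and $K-j_0\le u$. This is clear if $u\ge M$. Otherwise (16) gives $b_1=o(M)$, so $i_1\le M$ and Lemma 2 applies. It yields $K-j_0\le u/2+b_1\le u$. If $j_0>0$, it also yields

$$K-j_0\ge u/2-b_1-1>e^{\rho^2/2}.$$

A non-member in $[j_0]$ would then have more than $e^{\rho^2/2}$ members above it, contrary to the definition of $\rho$. This proves the claim.

Suppose inductively that all decisions before $j\in(j_0,j_1]$ are correct. If $j\notin I$, then $k(j)=\widehat b+1$, and (14) shows that $j$ is rejected. If $j=i_k$, then $\widehat b=b_k$ and

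$$\sqrt m\,|z_j|\ge\sqrt{m\gamma}-\sqrt{2\log k}-\Delta.$$

When $b_k\ge1$, we have $\sqrt{2\log k}+\sqrt{2\log(b_k+1)}\le\rho+2$, so (16) implies (15). When $b_k=0$, the bound $k\le K-j_0\le u$ gives $\sqrt m|z_j|\ge3\Delta$, which again implies (15). The output is therefore $I$. ∎

### B. Proof of Theorem 2

Put $\theta=\epsilon/40$. Decreasing $\eta$ if necessary, assume $\eta\le\theta$. Let $\nu$ be the density of $\mu(1+\eta(1+v)/2)$, where $v$ has density proportional to $(1-v^2)^4$ on $(-1,1)$. Then $\gamma\le g_i^2\le(1+3\theta)\gamma$, and $\nu$ has Fisher information $O(1/\gamma)$. We also write $\nu$ for products of this density.

Conditioning on $|\mathcal I|$ preserves the ranked property. By taking the worst cardinality for each $N$, we may assume that $|\mathcal I|=K$ is deterministic. We may also take the decoder to be deterministic, and pass to subsequences. Call $I$ *bad* if $\pi(I)>0$, $\rho(I)\ge\kappa$ and $M^*(I)\ge(1+\epsilon)M$. Estimates conditional on $\mathcal I=I$ will be uniform over the bad sets concerned.

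*1) Exchanges:* For an inversion $(i,j)$ of $I$ and a set $R\subseteq I\setminus\{i\}$, put

$$J=(I\setminus\{i\})\cup\{j\},\qquad \mathbf h=g_i\mathbf A_R^+(\mathbf a_i-\mathbf a_j).\tag{17}$$

Define gains $\mathbf g'_J$ by $g'_j=g_i$ and $\mathbf g'_R=\mathbf g_R+\mathbf h$, leaving the others unchanged. For fixed $\mathbf A$, the map $\mathbf g_I\mapsto\mathbf g'_J$ is linear with determinant $\pm1$, and

$$\mathbf A_J\mathbf g'_J-\mathbf A_I\mathbf g_I=g_i\Pi_R^\perp(\mathbf a_j-\mathbf a_i).\tag{18}$$

Let $q(I,\mathbf g_I)=\pi(I)\nu(\mathbf g_I)\phi(\mathbf y-\mathbf A_I\mathbf g_I)$, where $\phi$ is the standard Gaussian density. For each $I$, fix a family of inversions and a set $R$ for each of them. Let $W$ be the sum of $q(J,\mathbf g'_J)/q(I,\mathbf g_I)$ over this family, evaluated at the true support and gains.

**Lemma 3:** For every $t>0$, $\Pr(\widehat{\mathcal I}=\mathcal I,\ W\ge t)\le1/t$.

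*Proof:* Given $(\mathbf A,\mathbf y)$, the decoder selects one set $I$, and distinct inversions of $I$ give distinct sets $J$. Changing variables from $\mathbf g_I$ to $\mathbf g'_J$ gives

$$E\big[W\mathbf 1\{\widehat{\mathcal I}=\mathcal I\}\mid\mathbf A\big]\le\int\sum_J\int q(J,\mathbf g'_J)\,d\mathbf g'_J\,d\mathbf y=1.$$

Apply Markov's inequality. ∎

The next lemma shows that the adjustment $\mathbf h$ costs only a bounded factor in prior density.

**Lemma 4:** Suppose that $\big|M-|R|\big|\ge\theta M/2$ in (17). For each $\alpha>0$ there is $B=B(\alpha,\theta,\eta)$ such that, for large $M$,

$$\Pr\big(\nu(\mathbf g_R+\mathbf h)\ge e^{-B}\nu(\mathbf g_R)\big)\ge1-\alpha.$$

*Proof:* Assume $k=|R|\ge1$. Rescale the gains to the variables $v_s\in(-1,1)$, and rescale $\mathbf h$ accordingly. The vector $\mathbf h$ is spherically symmetric and independent of $(v_s)_{s\in R}$. By (F2), $E\|\mathbf h\|^2=O(\min\{1,k/M\})$.

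Discarding probability $\alpha/2$, condition on a value $t^2=\|\mathbf h\|^2\le C\min\{1,k/M\}$. Then $Eh_s^2=t^2/k$ and $Eh_s^4\le3t^4/k^2$. Put $d_s=1-|v_s|$, and note that $Ed_s^{-4}<\infty$. Hence

$$\Pr(|h_s|>d_s/2\text{ for some }s)=O(t^4/k)=O(1/M).$$

Off this event, Taylor's theorem for $\varphi(v)=4\log(1-v^2)$ gives

$$\sum_s\big(\varphi(v_s)-\varphi(v_s+h_s)\big)\le\Big|\sum_sh_s\varphi'(v_s)\Big|+16\sum_s\frac{h_s^2}{d_s^2}.$$

The $h_s$ are uncorrelated and $|\varphi'(v_s)|\le4/d_s$. The right side thus has mean $O(t+t^2)=O(1)$, and Markov's inequality completes the proof. ∎

*2) The Term $K$:* Suppose that $M\le(1-\theta)K$. For each bad $I$, use all its inversions, with $R=I\setminus\{i\}$. The matrix $\mathbf A_R$ has full row rank, so (18) vanishes. Also $\pi(J)\ge\pi(I)$.

By Lemma 4, each summand of $W$ is at least $e^{-B}$ with probability at least $1-\alpha$. By Markov's inequality, at least half of the summands are that large with probability at least $1-2\alpha$. There are at least $e^{\kappa^2/8}$ of them, by Proposition 1. Thus $W\to\infty$ in probability, and Lemma 3 proves (5).

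*3) A Reduction:* Suppose instead that $M>(1-\theta)K$. A decoder may ignore measurements, so we may increase $M$ to $\lceil\max\{(1+3\theta)M,\kappa/\gamma\}\rceil$, keeping the same class of bad sets. Those sets have $M^*\ge\kappa^2/\gamma$. After this change,

$$M-K\ge\theta M/2,\qquad M\gamma\to\infty,\qquad \max\{m_1,m_2\}\ge M-K+20\theta M\tag{19}$$

for every bad set. Say that a bad set is of *type 1* if $m_1\ge M-K+19\theta M$, and of *type 2* otherwise.

*4) The Term $m_2$:* We have $\rho\le2\sqrt{2\log K}+\sqrt{2\log(i_1/K)}$ and $m_1\ge2\log(i_1/K)/\gamma$. Hence

$$\sqrt{m_2}\le\sqrt{m_1}+2\sqrt{2(\log M)/\gamma}.$$

If $\gamma$ is bounded away from zero, there are eventually no sets of type 2. In treating that type, we may therefore assume $\gamma\to0$.

Fix $I$ of type 2, and let $k$ attain $\rho(I)$. Choose $T\subseteq\{i_1,\dots,i_k\}$ of size $\lceil\theta k\rceil$. Choose a set $F$ of $\min\{b_k,\lceil e^{2M\gamma}\rceil\}$ non-members below $i_k$. Use the inversions $T\times F$, all with $R=I\setminus T$. Put

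$$d=M-|R|,\qquad \rho'=\sqrt{2\log|T|}+\sqrt{2\log|F|}.$$

Then $\rho'\ge\min\{\rho-O(1),2\sqrt{M\gamma}\}$. By (19) and $\gamma\to0$,

$$\rho'^2\ge\gamma(M-K+19\theta M),\qquad g_i^2d\le\gamma(M-K+5\theta M),\qquad \mu\rho'=o(\sqrt M).\tag{20}$$

Let $\mathbf e=\Pi_R^\perp\mathbf n/\|\Pi_R^\perp\mathbf n\|$. Given $(\mathbf A_R,\mathbf n)$, the variables $\xi_s=\mathbf a_s^T\mathbf e$ for $s\in T\cup F$ are independent standard Gaussians. Choose $i\in T$ to minimize $\xi_i$ and $j\in F$ to maximize $\xi_j$. The maximum of $r$ such variables is $\sqrt{2\log r}+O_P(1)$, uniformly in $r\ge1$. Hence $\xi_j-\xi_i=\rho'+O_P(1)$.

This choice is independent of the gains and of the column components orthogonal to $\mathbf e$. Lemma 4 therefore applies to the chosen pair. Moreover, $\mathbf v=\Pi_R^\perp(\mathbf a_j-\mathbf a_i)$ satisfies

$$\mathbf n^T\mathbf v=(1+o_P(1))\sqrt d\,\rho',\qquad \|\mathbf v\|^2=(\xi_j-\xi_i)^2+2\chi_{d-1}^2.$$

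By (18) and (20), the exchange increases the log-likelihood by

$$g_i\mathbf n^T\mathbf v-\tfrac12g_i^2\|\mathbf v\|^2=g_i\sqrt d\,\Big((1+o_P(1))\rho'-(1+o_P(1))g_i\sqrt d\Big).$$

This tends to infinity in probability, because $g_i\sqrt d\to\infty$ and $g_i\sqrt d/\rho'$ is at most a constant less than one. Since $\pi(J)\ge\pi(I)$, Lemma 4 gives $W\to\infty$ in probability. By Lemma 3, the probability that $\mathcal I$ is of type 2 and is recovered tends to zero.

*5) The Term $m_1$:* Write $\Lambda_\ell=\log(1+\ell\gamma)$. For $I$ of type 1, let $\ell_0$ attain $m_1(I)$. Let $T=\{i_1,\dots,i_\ell\}$ consist of those $i_k$ with $k\le\ell_0$ and $i_k\ge4K$, and put $R=I\setminus T$. By (9),

$$\sum_{k\le\ell}\log\frac{i_k}{2K}\ge\tfrac12m_1\Lambda_{\ell_0}-\ell_0\log4\ge\tfrac12(M-K+18\theta M)\Lambda_{\ell_0}.$$

In particular, $\ell\ge1$.

Replace the elements $i_k\in T$ by distinct non-members $j_k<i_k$. There are at least $i_k-2K\ge i_k/2$ choices at step $k$. This produces at least $\prod_{k\le\ell}(i_k/2)/\ell!$ sets containing $R$. Each has probability at least $\pi(I)$, because $\pi$ is ranked.

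Define a probability distribution on sets of size $K-\ell$ by $\pi_\ell(R)=\binom K\ell^{-1}\sum_{J\supseteq R}\pi(J)$. Using $\binom K\ell\le K^\ell/\ell!$, we obtain

$$\pi(I)\le\pi_\ell(R)\prod_{k\le\ell}\frac{2K}{i_k}\le\pi_\ell(R)\,e^{-\frac12(M-K+18\theta M)\Lambda_\ell}.\tag{21}$$

We now separate the sets of type 1 according to the size of $\ell$.

*Sets with $\ell\le\theta M$.* Let $\mathbf u$ list the gains in $T$. Its law depends only on $\ell$. Put $\beta=\|\mathbf u\|^2\le(1+3\theta)\ell\gamma$. With $\mathbf g_R$ drawn from $\nu$, consider two laws of $(\mathbf A,\mathbf y)$:

$$P_{I,\mathbf u}:\ \mathbf y=\mathbf A_R\mathbf g_R+\mathbf A_T\mathbf u+\mathbf n,\qquad Q_{R,\mathbf u}:\ \mathbf y=\mathbf A_R\mathbf g_R+\sqrt{1+\beta}\,\mathbf n.$$

Under both, $\Pi_R^\perp\mathbf y$ and $\mathbf A_R^+\mathbf y$ are independent given $\mathbf A$. The log-likelihood ratio $\log(dP/dQ)$ splits accordingly as $\imath_\perp+\imath_\parallel$.

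Put $d=M-K+\ell\le M$. Under $P$,

$$\imath_\perp=\frac d2\log(1+\beta)+\frac{\|\Pi_R^\perp(\mathbf A_T\mathbf u+\mathbf n)\|^2}{2(1+\beta)}-\frac{\|\Pi_R^\perp\mathbf n\|^2}{2}.$$

Its mean is $\frac d2\log(1+\beta)\le\frac12(M-K+4\theta M)\Lambda_\ell$. Its variance is $d\beta/(1+\beta)\le2M\Lambda_\ell$.

The $Q$-law of $\mathbf A_R^+\mathbf y$ given $\mathbf A$ equals its $P$-law given $\mathbf A_R$ alone. Hence (F3) and (F2) give

$$E_P[\imath_\parallel]=\mathsf h\big(\mathbf g_R+\sqrt{1+\beta}\,\mathbf A_R^+\mathbf n\mid\mathbf A_R\big)-\mathsf h\big(\mathbf g_R+\mathbf A_R^+\mathbf n\mid\mathbf A_R\big)\le O(\beta/\gamma)\,E\|\mathbf A_R^+\|_F^2=O(\ell).$$

The negative part of a log-likelihood ratio has mean at most one, so $E_P|\imath_\parallel|=O(\ell)$. Chebyshev's and Markov's inequalities, together with (9), now give

$$P_{I,\mathbf u}\Big(\imath_\perp+\imath_\parallel>\tfrac12(M-K+6\theta M)\Lambda_\ell\Big)=O(1/L).$$

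Consequently,

$$P_{I,\mathbf u}(\widehat{\mathcal I}=I)\le O(1/L)+e^{\frac12(M-K+6\theta M)\Lambda_\ell}\,Q_{R,\mathbf u}(\widehat{\mathcal I}=I).$$

Average over $\mathbf u$, multiply by $\pi(I)$, and sum over the sets in question, using (21) in the second term. For fixed $(R,\mathbf u)$, the probabilities $Q_{R,\mathbf u}(\widehat{\mathcal I}=I)$ sum to at most one. These sets therefore contribute at most

$$O(1/L)+\sum_{1\le\ell\le\theta M}e^{-5\theta M\Lambda_\ell}\le O(1/L)+\sum_{\ell\ge1}e^{-5\theta\ell L}\to0.$$

*Sets with $\ell>\theta M$.* Here $\Lambda_\ell\ge L-\log(1/\theta)$, so (21) gives

$$\pi(I)\le e^{-\frac12(M-K+18\theta M)L+O(M)}.$$

Given $\mathcal I=I$, two events have probability tending to one. First, by (F2) and (19), the least singular value of $\mathbf A_I$ is at least $c\sqrt M$ for some $c(\theta)>0$. Second, $\mathbf y$ lies in the ball of squared radius $8M(1+M\gamma)$ about the origin. This ball has volume $e^{ML/2+O(M)}$.

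On the first event, the density of $\mathbf y$ given $(\mathbf A,I)$ is everywhere at most

$$\big(\sup_t\nu(t)\big)^K\det(\mathbf A_I^T\mathbf A_I)^{-1/2}\le e^{-KL/2+O(M)},$$

since $\sup_t\nu(t)=O(1/\mu)$. For fixed $\mathbf A$, the decoding regions are disjoint. Integrating over the ball shows that these sets contribute at most

$$o(1)+\exp\Big\{-\tfrac12(M-K+18\theta M)L-\tfrac12KL+\tfrac12ML+O(M)\Big\}=o(1)+e^{-9\theta ML+O(M)}.$$

This tends to zero, which completes the proof of (5). ∎

## IV. Conclusion

For Gaussian measurements and non-degenerate ranked priors, $M^*(I)$ is the first-order measurement cost of recovering a support $I$, provided that the gains have some fixed relative uncertainty. The cost is the same for narrow and unbounded amplitude ranges, and it is attained by a decoder that uses only the order induced by the prior. The analysis does not address efficient decoding, or the size of $M-K$ when this is $o(K)$.

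## Appendix

### A. Proof of Corollary 2

We show that $M^*(\mathcal I)/\overline M\to1$ in probability. By Chebyshev's inequality, each half of group $n$ has $(\frac12+o_P(1))K_n$ members and $(\frac12+o_P(1))(N_n-K_n)$ non-members.

For $i_k$ in group $n$, we thus have $k\le(1+o_P(1))U_n$ and $b_k\le(1+o_P(1))Z_n$. With probability tending to one, the first member in the upper half of that group has $k\ge U_n/3$ and $b_k\ge Z_n/3$. Therefore

$$\rho(\mathcal I)=\max_n\big(\sqrt{2\log U_n}+\sqrt{2\log Z_n}\big)+O_P(1).$$

This gives the second term in (6). It also shows that $\rho(\mathcal I)\to\infty$ in probability, and we have $\overline M\gamma\to\infty$.

Let $S_n=N_1+\dots+N_n$. For $i$ in group $n$,

$$w_n-\log(S_n/i)-o_P(1)\le\log_+(i/K)\le w_n+o_P(1).$$

Replace each weight in $m_1$ by the corresponding $w_n$. The numerator becomes piecewise linear in $\ell$, while the denominator is concave. The ratio is then quasi-convex on each piece and non-decreasing on the first. Its maximum is attained at a group boundary, where it equals the first term in (6) up to a factor $1+o_P(1)$.

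The average of $\log(S_n/i)$ over group $n$ is at most one. Restoring the original weights therefore lowers the numerator by $O_P(\ell)$ at the group boundaries. It raises the numerator by at most $o_P(\ell)$, uniformly in $\ell$. Since $t/\log(1+t\gamma)$ is increasing, the maximum changes by

$$O_P\Big(\frac{\overline K}{\log(1+\overline K\gamma)}\Big)=O_P\Big(\frac{\overline M}{\log(1+\overline M\gamma)}\Big)=o_P(\overline M).\tag{22}$$

Thus $M^*(\mathcal I)/\overline M\to1$ in probability. The result follows from Corollary 1, since $\overline M\to\infty$ and $p_e^*$ is non-increasing in $M$. ∎

### B. Derivation of (7) and (8)

Since $S_np'_n\le\overline K$, we have $w_n\le\log(1/p'_n)$. The entropy of group $n$ lies between $K_n\log(1/p'_n)$ and $K_n\log(1/p'_n)+K_n$. Moreover, $\log(1/p'_n)\le w_n+\log(\overline K/K_n)$. Summing over the groups gives

$$0\le N\overline H-\sum_nK_nw_n\le\overline K(1+\log G).$$

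Taking $n=1$ in (6), and bounding the error as in (22), proves (8).

For (7), [1, Prop. 2(ii)] gives $N\overline H/\log N\to\infty$ under the group assumptions of Corollary 2. Together with $N\overline H\gamma^2/\log N\to\infty$, this implies $(\log N)/\gamma=o(N\overline H)$. The second term in (6) is at most $8(\log N)/\gamma$, and is therefore $o(N\overline H)$.

Fix $C>0$. If $\gamma U_n\ge C$, the first term in (6) is at most $2N\overline H/\log(1+C)$. Otherwise, since $w_s\le\log N$, it is at most

$$\frac{2C\log N}{\gamma\log(1+C)}=o(N\overline H).$$

As $C$ is arbitrary, (7) follows. ∎
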